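# A Short Proof of the Precision Theorem for Controlled Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled perturbation algorithm moves its input to a random nearby grid point and evaluates its predicates in guarded floating-point arithmetic. Osbild's analysis tool box says how large this arithmetic must be in order to reach a prescribed success probability. It applies to *analyzable* algorithms, whose predicates come with bounds on the volume of their regions of uncertainty, on their values outside of these regions, and on the values that their guards accept.

We give a short, self-contained proof of this theorem. Its only tool is a rounding map that turns a uniform point of a box into an exactly uniform grid point and moves no coordinate by more than one grid unit. If the predicate bounds hold on the box that encloses the perturbation area, then a single run succeeds with the prescribed probability, whatever the shape of the area. We also correct one count in the original precision formula.

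**Key words:** controlled perturbation, floating-point computation, guarded predicates, coupling.

## 1 Introduction

### 1.1 Geometric Computing with Rounded Arithmetic

Geometric algorithms branch on the signs of real-valued functions, and a rounding error can send them down the wrong branch. *Controlled perturbation*, which goes back to Halperin and Shelton [5], protects every sign by a guard. It perturbs the input at random and repeats the computation, with a larger arithmetic if necessary, until no guard objects. The task of the analysis is to say which arithmetic is large enough.

Funke et al. [4] pointed out that this is a general scheme, and Mehlhorn, Osbild and Sagraloff [6, 7] developed a general analysis for it. Osbild [8] built a *tool box* that covers non-polynomial predicates and range errors. One of its stated aims, in contrast to the earlier work, is a result that is valid for the finite set of points from which an implementation really draws.

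The tool box culminates in the theorem of *distributed probability* [8, Theorem 9]. For every analyzable algorithm, this theorem provides a precision $L(p,n)$, an exponent length $K(p,n)$ and a number $\eta$ with the following property: on inputs of size $n$, one of $\eta$ runs is expected to succeed with probability at least $p$. It rests on the theorem of *quantified relations* [8, Theorem 2], which is the corresponding statement for one predicate.

The difficulty is that the hypotheses bound volumes, whereas the conclusion counts grid points. The natural link is rounding to the nearest grid point. Devillers and Preparata [2, Section 3.2] use it for determinants on a cube that is tiled by grid cells, and theirs is the argument closest to ours. Erickson, van der Hoog and Miltzow [3] use it in the smoothed analysis of polynomial predicates. A perturbation box, however, need not be aligned with the grid. Its boundary cuts cells, so the nearest grid point is not uniformly distributed.

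### 1.2 Our Contribution

*We derive both theorems from one elementary lemma.* We cut the box into equal cells, one for each grid point, and round each cell to its point. This is the classical quantile coupling; de Castro [1], for example, rounds Gaussian points by intervals of equal probability. Our observation is that it moves no coordinate by more than one grid unit, however the box is placed, and that the analysis needs nothing else.

The route in [8] begins with a comparison of volumes and grid points. This comparison is worked out for a single interval and then stated in general [8, Example 3 and Theorem 1]. A six-step inversion of the bounding functions follows, with a special case for empty critical sets and a second pass for range errors. With the rounding map, all of this becomes one triangle inequality. The theorem on algorithms then takes a union bound and one conditioning. We use no result of [8].

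*We obtain $\eta=1$ for every shape of the perturbation area*, provided that the predicate bounds hold on the enclosing box. For areas other than boxes this costs additional precision. The original trade-off, with several runs and bounds on an inscribed box only, follows as well (Remark 3).

*We correct a count.* The precision formula in the proof of [8, Theorem 9] divides the failure probability by the number of evaluations in one run. Example 1 shows that this is too optimistic, so we count all evaluations that can occur. The statement of the theorem is not affected. Erickson et al. [3, Section 3] point out the same distinction in their setting.

### 1.3 Content

Section 2 fixes the model, and Section 3 contains the rounding lemma. We analyze functions in Section 4 and algorithms in Section 5. The main proof consists of Lemma 1, Theorem 1 and Theorem 2. The example on polynomials in Section 4.2 can be skipped.

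## 2 Fundamental Quantities and Definitions

The model is that of [8]. We list only the properties that we use.

### 2.1 Arithmetic, Grid, Guard

Let $\mathbb F_{L,K}$ be the binary floating-point arithmetic with precision $L$ and exponent length $K$. Fix an integer $e\ge 0$ such that all perturbation boxes below have their coordinates in $[-2^e,2^e]$. The *grid unit* is
$$\tau:=2^{e-L-1},$$
and a *grid point* is a point whose coordinates are multiples of $\tau$. A *random grid point* of a set is drawn uniformly from its grid points. As usual, this presupposes that the set contains one.

For $\delta\in\mathbb R_{>0}^k$, let $U_\delta(x)$ be the open axis-parallel box with center $x$ and edge lengths $2\delta_i$, and let $\bar U_\delta(x)$ be its closure. We write $\mu$ for the Lebesgue measure and put $\mu(U_\delta):=\prod_i 2\delta_i$.

A *guard* for a function $f$ is a check that accepts a floating-point evaluation of $f$ only if the computed sign is correct. A guarded evaluation *succeeds* if the guard accepts and no range error occurs.

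### 2.2 Analyzability of Functions

Consider a guarded function $f$ of $k$ variables, together with a perturbation parameter $\delta\in\mathbb R^k_{>0}$ and a set $A\subset\mathbb R^k$ of unperturbed arguments. Each $\bar x\in A$ has a *critical set* $C(\bar x)\subset\bar U_\delta(\bar x)$. It typically consists of the zeros and poles of $f$, but for us it may be any set. The *region of uncertainty* is
$$R_\gamma(\bar x):=\bar U_\delta(\bar x)\cap\bigcup_{c\in C(\bar x)}U_\gamma(c).$$
Here $\gamma$ ranges over a segment $\Gamma=\{\lambda\hat\gamma:0<\lambda<1\}$ with $\hat\gamma\in\mathbb R^k_{>0}$.

**Definition 1 (analyzable function).** We call $f$ *analyzable* if there are real functions $\nu,\varphi_{\inf},\varphi_{\sup}$ on $\Gamma$ and $S_{\inf},S_{\sup}$ on $\mathbb N$ such that the following holds for all $\bar x\in A$ and $\gamma\in\Gamma$.

- **(region)** We have $\mu(R_\gamma(\bar x))\le\nu(\gamma)$, and $\inf_\Gamma\nu=0$.
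- **(value)** We have $0<\varphi_{\inf}(\gamma)\le|f(x)|\le\varphi_{\sup}(\gamma)$ for all $x\in\bar U_\delta(\bar x)\setminus R_\gamma(\bar x)$.
- **(safety)** The guarded evaluation with $\mathbb F_{L,K}$ succeeds at every grid point $x\in\bar U_\delta(\bar x)$ with $S_{\inf}(L)<|f(x)|\le S_{\sup}(K)$. The bound $S_{\inf}$ decreases to $0$, and $S_{\sup}$ increases to $\infty$.

*Remark 1.* We relate this definition to [8, Sections 6 and 12].

1. The three conditions are the region-, value- and safety-suitability of [8], without the requirements of invertibility.
2. The formal definition of $S_{\inf}$ in [8] mentions only the correctness of the sign. The bound is constructed and used there so that the guard accepts [8, Section 11.2], and this is the meaning we have written down. Without it, a guard that always rejects would be admissible.
3. The choice $S_{\sup}(K)=2^{2^{K-1}}-S_{\inf}(L)$ in [8] also involves $L$. It grows with $L$, so one may freeze $L$ at the smallest precision under consideration. ○

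## 3 From Real Space to the Grid

**Lemma 1 (rounding).** *Let $B$ be a bounded axis-parallel box of positive volume, open or closed, that contains a grid point. There is a map $\rho$ from $B$ to its grid points, acting on each coordinate separately, such that*

1. *$|\rho(x)_i-x_i|\le\tau$ for all $x\in B$ and all $i$, and*
2. *if $X$ is uniformly distributed in $B$, then $\rho(X)$ is a random grid point of $B$.*

*Proof.* Both uniform distributions are products over the coordinates, so we may assume that $B$ is an interval. Let $g_1<\dots<g_m$ be its grid points, and put $g_0:=g_1-\tau$ and $g_{m+1}:=g_m+\tau$. Cut $B$ into $m$ pieces of equal length with endpoints $a_0<\dots<a_m$. Let $\rho$ map the $j$-th piece to $g_j$, assigning common endpoints arbitrarily. This gives the second property.

The inequalities
$$g_j\le a_j\le g_{j+1}$$
hold for $j=0$ and $j=m$, because $g_1,g_m\in B$ and $g_0,g_{m+1}\notin B$. All three terms are affine in $j$, so the inequalities hold for all $j$ in between. Hence the $j$-th piece lies in $[g_{j-1},g_{j+1}]=[g_j-\tau,g_j+\tau]$. ∎

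## 4 The Analysis of Functions

### 4.1 Presentation

Let $f$ be analyzable and fix $t\in(0,1)$. Given $p\in(0,1)$, choose $\gamma\in\Gamma$ with $\nu(\gamma)\le(1-p)\,\mu(U_\delta)$. Define $L_f(p)$ and $K_f(p)$ as the least $L$ and $K$ with
$$\tau\le(1-t)\min_i\gamma_i,\qquad S_{\inf}(L)<\varphi_{\inf}(t\gamma),\qquad S_{\sup}(K)\ge\varphi_{\sup}(t\gamma).\tag{1}$$
By Definition 1 these numbers exist, and (1) remains true for all larger $L$ and $K$.

**Theorem 1 (quantified relations).** *Let $f$ be analyzable, let $\bar x\in A$, and let $L\ge L_f(p)$ and $K\ge K_f(p)$. Then the guarded evaluation of $f$ with $\mathbb F_{L,K}$ at a random grid point of $\bar U_\delta(\bar x)$ succeeds with probability at least $p$. The same holds for the open box $U_\delta(\bar x)$.*

*Proof.* By Lemma 1 we may take the grid point to be $\rho(X)$, where $X$ is uniform in the box. Suppose that the evaluation at $\rho(X)$ fails. By (value), (safety) and (1), the point $\rho(X)$ lies in $R_{t\gamma}(\bar x)$. So there is a point $c\in C(\bar x)$ such that, for all $i$,
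$$|X_i-c_i|\le|X_i-\rho(X)_i|+|\rho(X)_i-c_i|<\tau+t\gamma_i\le\gamma_i.$$
Thus $X\in R_\gamma(\bar x)$. This event has probability at most $\nu(\gamma)/\mu(U_\delta)\le1-p$. ∎

*Remark 2.* For $\gamma=\nu^{-1}((1-p)\mu(U_\delta))$, the conditions in (1) give the bounds of [8].

1. The first condition follows from $L\ge L_{\rm grid}$, which is defined there with $\min\{t,1-t\}$ in place of $1-t$.
2. The second gives $L_{\rm safe}=\lceil S_{\inf}^{-1}(\varphi_{\inf}(t\gamma))\rceil$. The only exception is the tie $S_{\inf}(L_{\rm safe})=\varphi_{\inf}(t\gamma)$. The safety bound promises nothing at equality, here as in [8], so we take one more bit in that case.
3. The third gives $K_f=\lceil S_{\sup}^{-1}(\varphi_{\sup}(t\gamma))\rceil$. ○

### 4.2 Example: Multivariate Polynomials

Lemma 1 also yields the precision bound for polynomials [8, Theorem 6] without the calculation rules used there. The induction over leading coefficients is that of Schwartz [10]; see also Rote [9]. Its combination with distances to complex roots is taken from [8, Section 9], which refers to a related analysis in [7].

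Let $f=\sum_\iota a_\iota x^\iota$ have $k$ variables, $T$ terms and total degree $d\ge1$. Let $\beta$ be its lexicographically largest exponent for some order of the variables, and let all $\delta_i$ be equal to one number $\delta$. Put
$$\beta^*:=\sum_i\beta_i,\qquad\hat\beta:=\max_i\beta_i,\qquad r:=d+1+\lceil\log_2T\rceil,\qquad M:=T\,2^{ed}\max_\iota|a_\iota|.$$
We evaluate the terms one by one and add them along a balanced tree. The guard accepts if $r\le2^{L+1}$ and the computed absolute value exceeds $rM2^{-L}$.

**Proposition 1 (polynomials).** *Assume that no overflow or underflow occurs and that each rounding has relative error at most $2^{-L-1}$. Let $p,t\in(0,1)$ and $s:=\delta(1-p^{1/k})/\hat\beta$. If*
$$\tau\le(1-t)s\qquad\text{and}\qquad 2rM2^{-L}<|a_\beta|(ts)^{\beta^*},\tag{2}$$
*then the guarded evaluation of $f$ at a random grid point of $\bar U_\delta(\bar x)$ succeeds with probability at least $p$.*

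*Proof.* Part 1 (guard). Each term passes through at most $r$ roundings. For $r\le2^{L+1}$, the total error is therefore at most $((1+2^{-L-1})^r-1)M\le rM2^{-L}$. So the guard is correct, and for such $L$ it accepts whenever $|f|>2rM2^{-L}$. Since $ts\le 2^e$, we have $|a_\beta|(ts)^{\beta^*}\le M$, and (2) implies $r\le2^{L+1}$.

Part 2 (value). Number the variables so that $x_k$ is the most significant and $x_1$ the least. Put $f_k:=f$, and let $f_{i-1}$ be the leading coefficient of $f_i$ as a polynomial in $x_i$. Then $f_i$ has degree $\beta_i$ in $x_i$, and $f_0=a_\beta$.

Let $Y=\rho(X)$, and condition on values of $Y_1,\dots,Y_{i-1}$ for which $f_{i-1}\ne0$. Then
$$|f_i|=|f_{i-1}|\prod_{j=1}^{\beta_i}|Y_i-\zeta_j|$$
with fixed complex numbers $\zeta_j$. The inequality $|Y_i-\zeta_j|<ts$ implies $|X_i-\operatorname{Re}\zeta_j|<s$, which has probability at most $s/\delta$. Hence $|f_i|\ge(ts)^{\beta_i}|f_{i-1}|$ with conditional probability at least $1-\hat\beta s/\delta=p^{1/k}$.

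Multiplying over $i$, we obtain $|f(Y)|\ge|a_\beta|(ts)^{\beta^*}$ with probability at least $p$. By (2) and Part 1, the guard then accepts. ∎

The precision $L_{\rm safe}(p)$ of [8, Theorem 6] is $\lceil\beta^*+\log_2(2rM/(|a_\beta|(ts)^{\beta^*}))\rceil$, so it satisfies the second condition in (2). As in [8, Section 13], the sign of a rational function is obtained from two guarded polynomial evaluations.

## 5 The Analysis of Algorithms

### 5.1 Conditions for the Analysis

A *guarded algorithm* $\mathcal A_{\rm G}$ guards all of its predicate evaluations. It halts with the correct result, and is said to *succeed*, unless one of these evaluations fails.

Let $\bar y\in\mathbb R^n$ be the original input, and let $\delta\in\mathbb R^n_{>0}$ be the perturbation parameter. The *perturbation area* is a set $\mathcal U\subset\bar U_\delta(\bar y)$. A *run* executes $\mathcal A_{\rm G}$ on a random grid point $y$ of $\mathcal U$. As in [8], we regard $\delta$ and $e$ as parameters of all bounds.

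Predicates are evaluated at distinct coordinates of the input [8, Section 3.1]. So every evaluation has the form $f(y_\sigma)$, where $y_\sigma=(y_{\sigma(1)},\dots,y_{\sigma(k)})$ and $\sigma$ is injective. We call the pair $(f,\sigma)$ a *test* if this evaluation occurs in some run for $\bar y$.

**Definition 2 (analyzable algorithm).** The algorithm is *analyzable* if the following holds for every $n$.

1. On inputs of size $n$ it uses a list of at most $N_{\rm P}(n)$ analyzable functions. Their bounds apply to the tests: for each test $(f,\sigma)$, the function $f$ has perturbation parameter $\delta_\sigma$, and $\bar y_\sigma$ belongs to its set $A$.
2. The area $\mathcal U$ contains an open axis-parallel box $W$ whose volume is at least a given bound $V=V(\delta)>0$.

The definition in [8] also asks for a bound $N_{\rm E}(n)$ on the number of evaluations, which we do not need. Let $N=N(n)\ge1$ be any bound on the number of tests. One can always take $N=N_{\rm P}(n)\,n^k$, where $k$ is the largest arity in the list. Finally, put
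$$\theta:=V/\mu(U_\delta),$$
and let $L_{\rm shape}$ be the least $L$ with $\tau\le\theta\min_i\delta_i/(2n)$.

### 5.2 The Main Theorem

**Theorem 2 (distributed probability).** *Let the algorithm be analyzable and let $p\in(0,1)$. Put $\varepsilon:=\theta(1-p)/(2N)$ and*
$$L(p,n):=\max\Big\{L_{\rm shape},\ \max_fL_f(1-\varepsilon)\Big\},\qquad K(p,n):=\max_fK_f(1-\varepsilon),$$
*where $f$ ranges over the functions in the list. Then, for every input of size $n$ and all $L\ge L(p,n)$ and $K\ge K(p,n)$, a single run with $\mathbb F_{L,K}$ succeeds with probability at least $p$.*

*If $\mathcal U$ is the box $\bar U_\delta(\bar y)$ itself, then $\varepsilon:=(1-p)/N$ suffices and $L_{\rm shape}$ can be omitted.*

*Proof.* Let $X$ be uniform in $\bar U_\delta(\bar y)$, and let $Y=\rho(X)$ as in Lemma 1. Let $E$ be the event that some test fails at $Y$.

Step 1 (box). For each test $(f,\sigma)$, the point $Y_\sigma$ is a random grid point of $\bar U_{\delta_\sigma}(\bar y_\sigma)$. Theorem 1 and the union bound give $\Pr[E]\le N\varepsilon$. This proves the claim for boxes.

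Step 2 (any shape). Let $w_i$ be the edge lengths of $W$. From $\prod_jw_j\ge V$ and $w_j\le2\delta_j$ we get $w_i\ge2\theta\delta_i\ge4n\tau$. Moving every facet of $W$ inwards by $\tau$ therefore leaves an open box of volume at least $(1-\frac1{2n})^nV\ge V/2$. If $X$ lies in this box, then $Y\in W$. Hence
$$\Pr[Y\in\mathcal U]\ge\Pr[Y\in W]\ge\theta/2.\tag{3}$$
Conditioned on $Y\in\mathcal U$, the point $Y$ is a random grid point of $\mathcal U$. So a run fails with probability at most
$$\Pr[E\mid Y\in\mathcal U]\le\frac{N\varepsilon}{\theta/2}=1-p.\qquad∎$$

*Remark 3.* We compare Theorem 2 with [8, Theorem 9].

1. Theorem 2 gives the conclusion of that theorem with $\eta=1$.
2. The proof in [8] pays for the shape of $\mathcal U$ with repetitions rather than with precision, and it uses the predicate bounds only on an inscribed box $W$ centered at $\bar y$. Our argument gives this version too. Define $L_f$ and $K_f$ from the bounds on $W$, and use $\varepsilon:=(1-p)/N$ in $L(p,n)$ and $K(p,n)$. By (3), the input of a run falls into $W$ with probability $\Pr[Y\in W\mid Y\in\mathcal U]\ge\theta/2$. Among $\eta:=\lceil2/\theta\rceil$ runs, the expected number of such inputs is thus at least one. Each of them is a random grid point of $W$, so its run succeeds with probability at least $p$ by Step 1, applied to $W$.
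3. Our proof uses the functions only through the conclusion of Theorem 1. Any other bound of that form, such as Proposition 1 under its assumptions, can take its place.
4. For boxes, our formula is that of [8] with $N$ in place of $N_{\rm E}$. The two agree if $N_{\rm E}$ is understood to count all tests. If it counts only the evaluations of one run, the formula of [8] fails, as the next example shows. ○

*Example 1.* We sort $n$ numbers with mergesort, so that a run makes at most $N_{\rm E}=n\lceil\log_2n\rceil$ evaluations of $f=x_1-x_2$. Let $\bar y=0$, $\mathcal U=[-1,1]^n$ and $e=1$. Differences of input values are computed exactly. We let the guard reject only the value zero and take $S_{\inf}(L)=2^{-L}$.

The critical set is the diagonal. For $\gamma=(s,s)$ we may take $\nu(\gamma)=8s$ and $\varphi_{\inf}(\gamma)=2s$. With $t=1/2$, both (1) and the formulas of [8] give $2^{L_f(1-\varepsilon)}=O(1/\varepsilon)$.

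Now fix $p$ and choose $\varepsilon=(1-p)/N_{\rm E}$. At the precision $L_f(1-\varepsilon)$, the interval $[-1,1]$ contains $m=O(n\log n)$ grid points. Mergesort compares any two values that are adjacent in its output, so a run succeeds only if all $n$ values are distinct. This has probability
$$\prod_{j=0}^{n-1}\Big(1-\frac jm\Big)\le\exp\Big(-\frac{n(n-1)}{2m}\Big),$$
which tends to $0$ as $n\to\infty$. ○
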